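# How Early Chaos Can Begin in Finite-Width Message-Passing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear message-passing network of width $F$ with Gaussian weights becomes unstable at gain $g=1+1/F+O(F^{-2})$. A recent conjecture implies that a $\tanh$ network on the same symmetric operator cannot become chaotic earlier. We disprove the conjecture and find the correct exponent, which is $6/5$. For large $F$, no symmetric operator, bias or input makes a $\tanh$ network chaotic below $\log g=cF^{-6/5}$, and some network is chaotic at $\log g=CF^{-6/5}\sqrt{\log F}$. The example uses a large signed operator, a small nonzero bias and uniform input. More generally, let the self term carry a share $F^{-\vartheta}$ of the gain, with $0<\vartheta<1$. For $g\in[\frac12,2]$, the smallest possible gap between the Lyapunov exponent and the annealed rate $\frac12\log g$ is then $F^{-1-\min(\vartheta/4,\,1-\vartheta)}$, up to a factor $O(\sqrt{\log F})$. The conjecture also fails on an ordinary graph. On the three-vertex path with uniform input, equal self and neighbour shares, $g<1$ and small nonzero bias, $\tanh$ has a strictly larger exponent than the identity at every width $F\ge3$.

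## 1 Introduction

A deep random network is chaotic when its top Lyapunov exponent $\chi^\star$ is positive (Poole et al., 2016; Schoenholz et al., 2017). Finite width lowers this exponent. For a linear message-passing network of gain $g$ on any symmetric operator, Anonymous (2027, Theorem 1), building on Newman (1986), shows that the exponent equals
$$\chi_{\rm lin}=\tfrac12\log g+\tfrac12\mathbb E\log(\chi_F^2/F)=\tfrac12\log g-\tfrac1{2F}+O(F^{-2}).$$

How much of the penalty $1/(2F)$ survives a saturating activation $\phi$? For regular graphs with uniform input, the same paper proves that all of it does:
$$\chi^\star\le\chi_{\rm lin}+\tfrac12\log\bar m, \tag{1}$$
where $\bar m\le1$ is the long-run average of $\phi'^2$. Its Conjecture 1 asserts (1) for every symmetric operator and every bias. The bound it proves in that generality (Proposition 12) starts from $\frac12\log g$ and has no width penalty. The earliest gain $g_{\min}(F)$ at which chaos is possible was thus known to be at least $1$, and conjectured to be at least $1+1/F+O(F^{-2})$.

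The answer lies strictly between the two. The penalty is inversely proportional to the effective rank of the tangent, viewed as a node-by-channel matrix. Linear layers drive that rank to one. Saturation can restore it, but only by discarding norm. We show that the best compromise sustains a rank of about $F^{1/5}$.

**Notation.** $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ are the operator and trace norms. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The constants $c,C>0$ may change from line to line.

**Contributions.** All results are for $\phi=\tanh$.

- *Proved:*
  - a width penalty for every symmetric operator, uniform in its size, the bias and the input (Theorem 1);
  - signed operators that attain it within $O(\sqrt{\log F})$, with nonzero bias, uniform input and self share $F^{-\vartheta}$ (Theorem 2);
  - $\log g_{\min}(F)=F^{-6/5+o(1)}$ (Corollary 1).
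- *Disproved:* Conjecture 1 of Anonymous (2027), already on three vertices at small nonzero bias (Theorem 3).
- *Open:* the logarithmic factor, and the corresponding questions at zero bias or for nonnegative operators.

## 2 Setup

Let $A\in\mathbb R^{n\times n}$ be symmetric. Absorbing its spectral radius into $\sigma_{\rm n}$, we take $\|A\|_{\rm op}=1$. The network is
$$Z^\ell=\sigma_{\rm s}H^\ell W_s^\ell+\sigma_{\rm n}AH^\ell W_n^\ell+\sigma_{\rm b}\mathbf 1b^{\ell\top},\qquad H^{\ell+1}=\phi(Z^\ell),\qquad\phi=\tanh .$$
The $F\times F$ weights have independent $\mathcal N(0,1/F)$ entries, and $b^\ell\sim\mathcal N(0,I_F)$. Put
$$g=\sigma_{\rm s}^2+\sigma_{\rm n}^2>0,\qquad\alpha=\sigma_{\rm s}^2/g,\qquad\beta=1-\alpha,\qquad\gamma=\min(\alpha,\beta).$$
We define $\chi^\star=\limsup_LL^{-1}\log\|\partial H^L/\partial H^0\|$. All our lower bounds also hold for the $\liminf$. Dividing the tangent by $\sqrt g$ at each layer gives
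$$u^\ell=\sqrt\alpha\,v^\ell W_s^\ell+\sqrt\beta\,Av^\ell W_n^\ell,\qquad v^{\ell+1}=\phi'(Z^\ell)\odot u^\ell, \tag{2}$$
whose top growth rate is $\chi^\star-\frac12\log g$.

Let $\mathcal F_\ell$ be generated by the layers before $\ell$. Given $\mathcal F_\ell$, the column pairs of $(Z^\ell,u^\ell)$ are i.i.d. centred Gaussian. We write $q_i=\operatorname{Var}Z_{ia}$, which does not depend on the channel $a$. The columns of $u$ have covariance $\Sigma/F$, where
$$\Sigma=\alpha\rho+\beta A\rho A,\qquad\rho=vv^\top .$$

## 3 Rank sets the penalty: a bound for every operator

Define
$$r=\min\{\gamma^{-1/4},\,1+\gamma F\}.$$
This never exceeds $2F^{1/5}$, and it has that order when $\gamma=F^{-4/5}$.

**Theorem 1 (Universal width penalty).** *There are absolute constants $c>0$ and $F_0$ such that, for $F\ge F_0$, every symmetric $A$, every $\sigma_{\rm b}\ge0$ and every input, almost surely*
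$$\chi^\star\le\tfrac12\log g-\frac c{rF}.$$

When the self and neighbour terms are comparable, $r$ is bounded. The conjectured penalty then has the right order on every graph.

*Proof sketch (Appendix B).* We measure rank by a log-determinant. (1) Sampling $F$ channels lowers it at a definite rate. (2) One layer raises it by at most $\gamma$ plus a multiple of the norm lost. (3) After the tangent is split between the two ends of the spectrum, one layer raises it by at most a multiple of $\gamma^{-1/2}$ times the norm lost. (4) Hence a tangent that loses little norm has rank $O(r)$, and its norm fluctuates enough to pay the penalty.

## 4 An operator that attains the bound

**Theorem 2 (Sharpness).** *Fix $\vartheta\in(0,1)$ and let $\alpha=F^{-\vartheta}$. For every $F\ge F_0(\vartheta)$ there are a finite symmetric matrix $A$, with entries of both signs and $\|A\|_{\rm op}=1$, and a bias $\sigma_{\rm b}>0$ with the following property. For $H^0=\mathbf 1$ and each $g\in[\frac12,2]$, almost surely*
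$$\chi^\star\ge\tfrac12\log g-\frac{C_\vartheta\sqrt{\log F}}{rF}.$$

Let $g_{\min}(F)$ be the infimum of the gains at which some network of §2 has $\chi^\star>0$ with positive probability. Taking $\vartheta=4/5$ gives the following.

**Corollary 1 (The earliest edge of chaos).** *For large $F$,*
$$cF^{-6/5}\le\log g_{\min}(F)\le CF^{-6/5}\sqrt{\log F}.$$
*In particular, a $\tanh$ network can be chaotic at a gain where the linear network on the same operator contracts.*

The construction lets the two weight matrices raise the rank at several *stations* in node space, and moves the tangent between the stations by saturating nodes. A saturated node acts on the tangent as a coordinate projection. Such projections commute with one another, yet together with one fixed projection they can move a vector at little cost.

**Lemma 1 (Transport).** *Let $\nu,J\ge1$ and $h=2^J$. In dimension $2h(\nu+1)(J+1)$ there are an orthogonal projection $P$ and orthonormal vectors $o_0,\dots,o_\nu\in\operatorname{ran}P$ with the following property, where $o_{\nu+1}=o_0$. For each $i$, some product $\mathcal T_i$ of $2h$ factors $\Pi P$, with each $\Pi$ a coordinate projection, satisfies*
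$$\|\mathcal T_io_i-o_{i+1}\|^2+\big(1-\|\mathcal T_io_i\|^2\big)\le CJ^2/h .$$

We first impose the saturation from outside. A *driven register* consists of a symmetric $\tilde B\in\mathbb R^{n_0\times n_0}$ with $\|\tilde B\|_{\rm op}=1$ and a schedule $K^0,\dots,K^{N_*-1}\in[0,\infty)^{n_0}$. Its state follows
$$Z^t=\sigma_{\rm s}H^tW_s^t+\sigma_{\rm n}K^ts^tW_n^t,\qquad H^{t+1}=\phi(Z^t),$$
where the *carrier* $s^t\in\{\pm1\}^{1\times F}$ is $\mathcal F_t$-measurable. Its tangent follows (2) with $\tilde B$ in place of $A$. The register has *cost at most $\lambda$* if
$$\mathbb E\log(\|v^{N_*}\|/\|v^0\|)\ge-N_*\lambda$$
for all $H^0\in[-1,1]^{n_0\times F}$, all $v^0\ne0$, all carriers and all $g\in[\frac12,2]$.

**Proposition 1 (A cheap register).** *For $\alpha=F^{-\vartheta}$ and large $F$, some driven register has cost at most $C_\vartheta\sqrt{\log F}/(rF)$.*

**Proposition 2 (The network supplies its own drive).** *Fix $F$, $\alpha\in(0,1)$, a driven register of cost at most $\lambda$, and $\eta>0$. There are a finite symmetric $A$ with $\|A\|_{\rm op}=1$ and a bias $\sigma_{\rm b}>0$ such that, for $H^0=\mathbf 1$ and each $g\in[\frac12,2]$, almost surely $\chi^\star\ge\frac12\log g-\lambda-\eta$.*

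Theorem 2 follows with $\eta=F^{-2}$.

*Proof sketch (Appendix C).* A move loses $J^2/h$ to the projections and $\alpha h$ to the self term, so the best $h$ gives a loss $\delta\asymp\sqrt\alpha\log F$. Waiting $T\ge1/\alpha$ layers at each station sustains rank $F/T$. The cost per layer is then $\delta/T+T/F^2$, and we optimize $T$. The drive comes from a saturated feedforward circuit, which unequal node multiplicities turn into a symmetric operator of small norm.

## 5 The conjecture fails on three vertices

Refuting (1) requires neither signed entries nor large width.

**Theorem 3 (Saturation raises the exponent on a path).** *Let $A$ be the adjacency matrix of the three-vertex path divided by $\sqrt2$. Let $H^0=\mathbf 1$, $F\ge3$, $\alpha=\frac12$ and $0<g<1$. For each $s\in(0,1)$ there is $c=c(F,g,s)>0$ such that, for all sufficiently small $\sigma_{\rm b}>0$, almost surely*
$$\chi^\star\ge\chi_{\rm lin}+c\,\sigma_{\rm b}^{2s}.$$

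Thus (1) fails however the nodes are weighted in $\bar m$, and even with that term deleted. Anonymous (2027, Appendix C.15) observed that a tangent split between the two extreme eigenvectors of a bipartite graph gains in one linear step. We show that saturation recreates this split often enough to outweigh the $O(\sigma_{\rm b}^2)$ damping it causes (Appendix D).

## 6 Discussion and limitations

**What linearization certifies.** For an MLP, stability of the linear network implies order. For message passing on a general symmetric operator it does not. Theorem 1 supplies a margin that is always valid. The margin has order $1/F$ for balanced layers and shrinks to order $F^{-6/5}$ at $\gamma=F^{-4/5}$.

**Related work.** The closest work is Anonymous (2027), which supplies the model, the two benchmarks and the conjecture. For MLPs, Caesar (2026) computes the $1/F$ correction to the exponent and finds the edge displaced to larger gain. Hanin & Nica (2020) describe the log-normal fluctuations behind the penalty. Rank collapse and ways to prevent it are studied by Daneshmand et al. (2020) for batch normalization and by Roth & Liebig (2023) for graph networks. We know of no earlier width penalty for nonlinear networks that is uniform over operators.

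Several ideas are borrowed. Separating quenched from annealed rates by fractional moments is standard for directed polymers (Lacoin, 2010). Moving a vector by projections is Zeno dragging (Aharonov & Vardi, 1980), which Kopecká & Paszkiewicz (2017) carry out with three fixed projections. Lemma 5 uses the known passage from Cayley expanders to quantum expanders (Harrow, 2008). Placing the state and the tangent in different symmetry sectors is the 2-lift decomposition (Bilu & Linial, 2006). Theorem 3 is an instance of coupling sensitivity (Daido, 1984), a phenomenon treated rigorously for $2\times2$ transfer matrices by Giacomin & Greenblatt (2022). Those works suggest that the true excess has order $1/\log(1/\sigma_{\rm b})$, which we do not prove.

**Limitations.** Theorems 1 and 2 differ by $\sqrt{\log F}$. The operator of Theorem 2 is signed, depends on $F$ and is very large. Its unstable direction is transverse to a symmetry that the uniform input preserves, and we claim nothing for generic inputs. Theorem 3 concerns $g<1$, so it gives no chaotic network. Both examples use nonzero bias.

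## A Proof map and elementary bounds

| result | proof | uses |
|---|---|---|
| Theorem 1 | B | Lemmas 3, 4 |
| Lemma 1 | C.1 | none |
| Proposition 1 | C.2–C.4 | Lemmas 1, 2, 5–7 |
| Proposition 2 | C.5 | Lemma 2 |
| Theorem 3 | D | Lemma 2 |

In statements about one layer, expectations are conditional on the past and a prime marks the next layer.

**Lemma 2.**

*(a) If $y$ has $F$ i.i.d. centred Gaussian columns and $p$ is even, then $\|y\|_{L^p}^2\le(1+p/F)\,\mathbb E\|y\|^2$.*

*(b) If $\alpha>0$ and all $q_i\le K^2$, with $K\ge1$, then $\|\log(\|v'\|/\|v\|)\|_{L^2}\le C(K+\log(nF/\alpha))$.*

*(c) Let $\alpha>0$. Suppose that, for some $L$, $\mathbb E\log(\|v^L\|/\|v^0\|)\ge L\lambda$ from every $(H^0,v^0)$ in an invariant set. Then from that set $\liminf_\ell\ell^{-1}\log\|v^\ell\|\ge\lambda$ almost surely.*

*Proof.* (a) The variable $\|y\|^2$ is a nonnegative combination of $\chi_F^2/F$ variables. Apply Minkowski's inequality and $\mathbb E(\chi_F^2/F)^k=\prod_{j<k}(1+2j/F)$.

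(b) The upper tail is controlled by $\mathbb E\|v'\|^2\le\|v\|^2$. For the lower tail, take the largest row $i$ of $v$. Then $\|v'\|\ge e^{-2|Z_{i1}|}|u_{i1}|$ and $\operatorname{Var}u_{i1}\ge\alpha\|v\|^2/(nF)$.

(c) States are bounded, so (b) holds uniformly. Apply the martingale strong law to blocks of $L$ layers, and Borel–Cantelli within blocks. □

## B Theorem 1: the universal penalty

Fix an integer $1\le\theta\le F/2$ and put $k=64\theta$. For $S\succeq0$ define
$$\Phi(S)=k^{-1}\log\det(I+kS),\qquad D(S)=\operatorname{tr}S(I+kS)^{-1}\ge(\operatorname{tr}S-k\operatorname{tr}S^2)_+ .$$
Both are increasing functions of the nonzero eigenvalues. Also $0\le\Phi(S)\le\operatorname{tr}S$. The gradient of $\Phi$ is $(I+kS)^{-1}$, so $\Phi$ is 1-Lipschitz in trace norm.

**Lemma 3 (Sampling lowers rank).** *If $y$ has $F$ i.i.d. $\mathcal N(0,S/F)$ columns, then*
$$\mathbb E\Phi(yy^\top)\le\Phi(S)+\tfrac\theta F\big(\tfrac1{32}-D(S)\big).$$

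*Proof.* Take $S=\operatorname{diag}(\lambda_i)$. A principal minor of $yy^\top$ of order $j$ has mean equal to the corresponding minor of $S$ times $\pi_j=\prod_{i<j}(1-i/F)_+$. Hence
$$\mathbb E\det(I+kyy^\top)=\det(I+kS)\,\mathbb E\pi_M,$$
where $M$ is a sum of independent Bernoulli variables with means $k\lambda_i/(1+k\lambda_i)$. For every $j\ge0$ we have $\pi_j\le(1-\theta/F)^{j-\theta}$. Therefore $\mathbb E\pi_M\le\exp(2\theta^2/F-\theta kD(S)/F)$, and Jensen's inequality finishes the proof. □

Put $P_\pm=(I\pm A)/2$ and $v_\pm=P_\pm v$. We use two potentials,
$$\Psi_1(v)=\Phi(v^\top v),\qquad\Psi_2(v)=\Phi(v_+^\top v_+)+\Phi(v_-^\top v_-),$$
both of which lie in $[0,\|v\|^2]$. Let $\epsilon=\|v\|^2-\mathbb E\|v'\|^2\ge0$ be the loss in one layer.

**Lemma 4 (Raising rank costs norm).** *Let $e_1=\gamma\|v\|^2+C\epsilon$ and, if $\gamma>0$, $e_2=C\epsilon/\sqrt\gamma$. Then*
$$\mathbb E\Psi_j(v')\le\Psi_j(v)+e_j+\tfrac\theta F\Big[\tfrac1{16}-\big(\tfrac12\|v\|^2-\epsilon-8k\operatorname{tr}\Sigma^2\big)_+\Big].$$

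*Proof. Step 1: what the loss controls.* Put $Q=I-A^2$, $\Delta=u-v'=\tanh^2(Z)\odot u$ and $\Gamma=\operatorname{diag}(\min(q_i,1))$. Since $1-\phi'^2\ge\tanh^2$,
$$\epsilon\ge\beta\|Q^{1/2}v\|^2+\sum_{i,a}\mathbb E[\tanh^2(Z_{ia})u_{ia}^2].$$
Whatever their correlation, two standard Gaussians both exceed $\frac14$ in modulus with probability at least $\frac12$. So each summand is at least $c\,\Gamma_{ii}\mathbb Eu_{ia}^2$. Cauchy–Schwarz gives $\mathbb E\Delta_{ia}^2\le C\Gamma_{ii}^2\mathbb Eu_{ia}^2$. Hence
$$\begin{gathered}\beta\|Q^{1/2}v\|^2\le\epsilon,\qquad\mathbb E\|\Delta\|^2\le\mathbb E\|\Gamma^{-1/2}\Delta\|^2\le C\epsilon,\\ \mathbb E\|\Gamma^{1/2}u\|^2=\alpha\|\Gamma^{1/2}v\|^2+\beta\|\Gamma^{1/2}Av\|^2\le C\epsilon .\end{gathered}\tag{3}$$
Rows of $\Delta$ with $q_i=0$ vanish and are omitted.

Let $\tilde\rho=\rho$ if $\alpha\ge\frac12$, and $\tilde\rho=A\rho A$ otherwise. Then $\tilde\rho\preceq2\Sigma$ and $\operatorname{tr}\tilde\rho\ge\|v\|^2-2\epsilon$. Below we use that the ordered eigenvalues of $ASA$ are at most those of $S$, and that $\|X^\top Y\|_{\rm tr}\le\|X\|\|Y\|$.

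*Step 2: the first potential.* We have
$$\|v'^\top v'-u^\top u\|_{\rm tr}\le2\|\Gamma^{1/2}u\|\|\Gamma^{-1/2}\Delta\|+\|\Delta\|^2,$$
which has mean at most $C\epsilon$ by (3). Apply Lemma 3 to $u$. The claim follows from $\Phi(\Sigma)\le\Phi(\tilde\rho)+\gamma\|v\|^2\le\Psi_1(v)+\gamma\|v\|^2$ and $\operatorname{tr}\Sigma\ge\|v\|^2-\epsilon$.

*Step 3: the second potential.* Write $v_+'=y-z$, where
$$y=v_+(\sqrt\alpha W_s+\sqrt\beta W_n),\qquad z=\tfrac12\sqrt\beta\,QvW_n+P_+\Delta .$$
By (3), $\mathbb E\|z\|^2\le C\epsilon$. Moreover,
$$\|y^\top z\|_{\rm tr}\le\tfrac12\sqrt\beta\,\|Q^{1/2}y\|\|Q^{1/2}vW_n\|+\|\Gamma^{1/2}P_+y\|\|\Gamma^{-1/2}\Delta\|.$$
The first term has mean at most $\epsilon/\sqrt\beta$. Since $P_+^2=\frac12(I+A)-\frac14Q$, (3) gives
$$\mathbb E\|\Gamma^{1/2}P_+y\|^2=\|\Gamma^{1/2}P_+^2v\|^2\le C\epsilon/\gamma .$$
Thus $\mathbb E\|v_+'^\top v_+'-y^\top y\|_{\rm tr}\le C\epsilon/\sqrt\gamma$. Apply Lemma 3 to $y$, with $S=P_+\rho P_+$, and treat $v_-$ in the same way. Finally, $P_+^2+P_-^2\succeq\frac12I$ gives
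$$\sum_\pm D(P_\pm\rho P_\pm)\ge\sum_\pm D(P_\pm\tilde\rho P_\pm)\ge\tfrac12\|v\|^2-\epsilon-8k\operatorname{tr}\Sigma^2.\qquad\square$$

**Proof of Theorem 1.** Start from any state with $\|v^0\|=1$. Put $X_t=\|v^t\|$, $T=\lceil64F/\theta\rceil$ and $\eta=1-\mathbb EX_T$. We bound $\eta$ from below.

*Step 1: consequences of small $\eta$.* Both $X_t$ and $X_t^2$ are supermartingales. Hence
$$\sum_{t<T}\mathbb E\epsilon_t=1-\mathbb EX_T^2\le2\eta,\qquad\mathbb E(X_t-1)^2\le2\eta\quad(t\le T).$$
So $G_t=\{\frac12\le X_t\le2\}$ has probability at least $1-8\eta$.

Within one layer with $\Sigma\neq0$, the variable $Y=\|u\|^2/\operatorname{tr}\Sigma$ has mean 1 and variance $2\operatorname{tr}\Sigma^2/(F(\operatorname{tr}\Sigma)^2)$. As a weighted sum of independent $\chi_1^2$ variables, it has kurtosis at most 15. Cauchy–Schwarz and Hölder therefore give
$$1-\mathbb E\sqrt Y=\tfrac12\mathbb E(\sqrt Y-1)^2\ge\tfrac18(\mathbb E|Y-1|)^2\ge c\operatorname{Var}Y .$$
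Since $\operatorname{tr}\Sigma\le X^2$, this yields $X-\mathbb EX'\ge c\operatorname{tr}\Sigma^2/(FX^3)$. Summing over layers,
$$\sum_{t<T}\mathbb E[\operatorname{tr}\Sigma_t^2;G_t]\le CF\eta .$$

*Step 2: telescoping.* Sum Lemma 4 over $t<T$, keeping the positive part only on $G_t$. We have $64\le T\theta/F\le65$, $\Psi_j(v^0)\le1$ and $\Psi_j(v^T)\ge0$. So
$$0\le1+\sum_t\mathbb Ee_{j,t}+64\big(\tfrac1{16}-\tfrac18\big)+C\theta^2\eta,$$
that is,
$$3\le\sum_t\mathbb Ee_{j,t}+C\theta^2\eta .$$

*Step 3: the choice of $\theta$.* If $\gamma\ge F^{-4/5}$, take $j=2$ and $\theta=\lceil\gamma^{-1/4}\rceil$. The sum is then at most $C\theta^2\eta$. Otherwise take $j=1$ and $\theta=\lceil1+65\gamma F\rceil$. The sum is then at most $\gamma T+C\eta\le1+C\eta$. In both cases $\theta\le Cr$, so $\theta\le F/2$ for large $F$, and $\eta\ge c/\theta^2$.

This holds from every state, so $\mathbb EX_L\le(1-c/\theta^2)^{\lfloor L/T\rfloor}$. Markov's inequality and Borel–Cantelli give
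$$\limsup_LL^{-1}\log X_L\le-c/(\theta^2T)\le-c/(rF).$$
Apply this to a basis of tangents. □

## C Theorem 2: the construction

### C.1 Lemma 1: transport

*Step 1: an identity between tents.* Identify sequences on $\mathbb Z$ with Laurent polynomials. The tent $(w-|x|)_+$ is
$$\tau_w=\frac{z^w-2+z^{-w}}{z-2+z^{-1}}.$$
The sequence $\bar\tau_w=\tau_{3w}+2\tau_{2w}-3\tau_w$ is constant on $[-w,w]$. With $\lambda=z^w-2+z^{-w}$ we have $\tau_{2w}=(\lambda+4)\tau_w$ and $\tau_{3w}=(\lambda+3)^2\tau_w$. Hence, as polynomials,
$$\tau_w\bar\tau_w=\tau_{2w}^2-2\tau_w^2. \tag{4}$$

*Step 2: a packet with $J+1$ scales.* For $0\le j\le J$ put $h_j=2^j$ and
$$c_J=h^{-3/2},\qquad c_j=(Jh^2h_j)^{-1/2}\ \ (j<J),\qquad I_j=\tfrac12\sum_{i>j}h_ic_i^2\le h^{-2},\qquad e_j=-\frac{I_j}{h_jc_j}.$$
Define vectors $f,\tilde f$ with $J+1$ components by
$$f^{(j)}=c_j\tau_{h_j},\qquad\tilde f^{(0)}=e_0\tau_2^2,\qquad\tilde f^{(j)}=f^{(j)}+e_j\bar\tau_{h_j}\quad(j\ge1).$$
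Use (4), $\tau_1=1$ and $e_J=0$. The sum $\sum_jf^{(j)}\tilde f^{(j)}$ is then a combination of $\tau_{h_1}^2,\dots,\tau_{h_J}^2$ with coefficients $c_j^2-2c_je_j+c_{j-1}e_{j-1}$. Each coefficient equals $c_j^2-2(I_{j-1}-I_j)/h_j=0$. Thus
$$\sum_jf^{(j)}\tilde f^{(j)}=0. \tag{5}$$

Reduce positions modulo $2h(\nu+1)$ and set
$$f_t=z^tf,\qquad k_t=z^t(z-1)\tilde f,\qquad l_t=z^t(z-1)(f-\tilde f),$$
so that $f_{t+1}-f_t=k_t+l_t$. Let $P$ project onto the span of all the $f_t$. Since $f$ is even, (5) says that $Pk_t=0$.

Let $\Pi_t$ keep the coordinates $(j,x)$ with $j\ge1$ and $t-h_j<x\le t+h_j$. The flatness of $\bar\tau_{h_j}$ gives $\Pi_tl_t=0$. Of $f_t$ and $f_{t+1}$, the projection $\Pi_t$ removes only component 0, whose norm is $c_0\le1/h$. Finally, $\|f\|\asymp1$ and
$$\|k_t\|^2\le C\sum_jh_j(c_j^2+e_j^2)\le CJ^2/h^2 .$$
Rescale all these vectors so that $\|f\|=1$. The vectors $o_i=f_{2hi}$ have disjoint supports.

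*Step 3: tracking.* Start $y_{t+1}=\Pi_tPy_t$ from $y_{2hi}=o_i$, and put $\varepsilon_t=y_t-f_t$. Then
$$\varepsilon_{t+1}=\Pi_t(P\varepsilon_t-k_t)-(I-\Pi_t)f_{t+1}.$$
Let $b_t=\|(I-P)\varepsilon_t\|^2+\|(I-\Pi_t)(P\varepsilon_t-k_t)\|^2$. Since $k_t\perp P\varepsilon_t$, Pythagoras gives
$$\|\varepsilon_{t+1}\|^2+b_t\le\|\varepsilon_t\|^2+CJ^2/h^2 .$$
The squared norm lost in this step is
$$\|(I-P)\varepsilon_t\|^2+\|(I-\Pi_t)(f_t+P\varepsilon_t)\|^2\le2b_t+CJ^2/h^2.$$
Sum both bounds over $2h$ steps. □

### C.2 Mixing at the stations

**Lemma 5.** *There are absolute constants $\nu$ and $c>0$ such that, for every $F$, some $m\in[F,CF]$ admits symmetric orthogonal $R_1,\dots,R_\nu\in\mathbb R^{m\times m}$ with the following property. Let $\mathcal E_i(X)=\alpha X+\beta R_iXR_i$, with $0<\alpha\le\frac12$, and let $T\ge1/\alpha$ be an integer. Then for every $\rho$ of trace 1,*
$$\|\mathcal E_\nu^T\cdots\mathcal E_1^T\rho\|^2\le(1-c)\|\rho\|^2+1/m .$$

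*Proof.* The group $GL_3(\mathbb Z)$ has property (T) (Bekka et al., 2008). That is, for any finite generating set there is $c>0$ such that, in every unitary representation without nonzero invariant vectors, each unit vector is moved at least $c$ by some generator. We may choose the generators to be involutions, because each elementary matrix is a product of two involutions.

Take a prime $p$ with $m=p^2+p\in[F,CF]$. The group acts 2-transitively on the projective plane over $\mathbb F_p$. Its representation on real zero-sum functions is therefore absolutely irreducible of dimension $m$. Let the $R_i$ represent the generators. By Schur's lemma, conjugation fixes no nonzero traceless matrix. So
$$\max_i\|X-R_iXR_i\|\ge c\|X\|\qquad\text{whenever }\operatorname{tr}X=0.$$

The map $\mathcal E_i^T$ multiplies the component $(X-R_iXR_i)/2$ by a number of modulus at most $e^{-2}$, and fixes the orthogonal component. Suppose the whole product lowers $\|X\|^2$ by $\Delta$. Then each factor acts on a component of norm at most $C\sqrt\Delta$, so every intermediate matrix is within $C\sqrt\Delta$ of $X$. Hence $\|X-R_iXR_i\|\le C\sqrt\Delta$ for all $i$, which gives $\Delta\ge c\|X\|^2$. Apply this to $X=\rho-I/m$. □

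### C.3 One tour

In C.3 and C.4, constants may depend on $\vartheta$, the width $F$ is large, and $p$ is any fixed even integer. Choose
$$h=2^J\asymp\alpha^{-1/2}\log F,\qquad\delta=J^2/h+\alpha h\asymp\sqrt\alpha\log F,\qquad T=\lceil(F/r)\sqrt{\log F}\rceil\ge1/\alpha .$$

**The register.** The *sites* are the coordinates of Lemma 1 and one more, $*$, with basis vector $o_*$. There are $d\le\sqrt F$ of them. Each site carries $m$ nodes, so $n_0=dm\le F^2$. Put
$$B=(o_0o_*^\top+o_*o_0^\top)\otimes I+\sum_{i=1}^\nu o_io_i^\top\otimes R_i+\Big(P-\sum_{i=0}^\nu o_io_i^\top\Big)\otimes I .$$
Then $B^2=(P+o_*o_*^\top)\otimes I$. The operator $\tilde B$, chosen in C.4, satisfies $\|\tilde B-B\|_{\rm op}\le CF^{-3}$.

A layer *with mask $\Pi$* has drive $K_i=F^4$ on the sites that $\Pi$ removes, and $K_i=0$ elsewhere. A *free* layer has $\Pi=I$. A *transit* implements $\mathcal T_i$ by using, for each factor $\Pi P$, one free layer and then one with mask $\Pi$. These masks remove $*$.

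A *tour* consists of:

1. one free layer;
2. the transits $\mathcal T_0,\dots,\mathcal T_\nu$, separated by $\nu$ *waits* of $T$ free layers each;
3. one layer with mask $o_*o_*^\top$.

Its length is $N\asymp T$. Put $\kappa=N/F$, which is at most a negative power of $F$.

Let $\mathcal M$ be the tangent map of a tour. Let $\mathcal M^0$ be its ideal version, in which $\tilde B$ is replaced by $B$ and multiplication by $\phi'(Z)$ is replaced by the mask. For $x\in\mathbb R^{m\times F}$ let $\hat x=x_N$, where
$$x_0=x,\qquad x_{t+1}=\sqrt\alpha\,x_tW_s^t+\sqrt\beta\,R(t)x_tW_n^t .$$
Here $R(t)=R_i$ during the $i$th wait, and $R(t)=I$ otherwise. The inverse effective rank of $x$ is $\pi(x)=\|xx^\top\|^2/\|x\|^4\le1$.

**Lemma 6 (The ideal tour).** *Let $\|x\|=1$ and $\pi=\pi(x)$. Then:*

*(a) $\|\mathcal M^0(o_*\otimes x)-o_*\otimes\hat x\|_{L^p}\le C_p\sqrt\delta$ and $\mathbb E\|\mathcal M^0(o_*\otimes x)\|^2\ge1-C\delta$;*

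*(b) $\mathbb E\|\hat x\hat x^\top\|^2\le(1-c)\pi+C\kappa$;*

*(c) $\mathbb E(\|\hat x\|^2-1)^2\le C\kappa(\pi+\kappa)$ and $\big\|\|\hat x\|^2-1\big\|_{L^p}\le C_p\sqrt\kappa$.*

*Proof.* (a) For a word $w\in\{s,n\}^N$ let $W_w=W_{w_0}^0\cdots W_{w_{N-1}}^{N-1}$. For deterministic matrices $Y_w$,
$$\mathbb E\Big\|\sum_wY_wW_w\Big\|^2=\sum_w\|Y_w\|^2,\qquad\Big\|\sum_wY_wW_w\Big\|_{L^p}^2\le C_p\sum_w\|Y_w\|^2. \tag{6}$$
Indeed, the sum equals $U_sW_s^{N-1}+U_nW_n^{N-1}$, and $U_s$ stacked on $U_n$ is a sum of the same kind over shorter words. Induct using Lemma 2(a) and $N\le F$.

Give the letters $s,n$ probabilities $\alpha,\beta$, and let $\omega_w$ be the probability of $w$. Then
$$\mathcal M^0v=\sum_w\sqrt{\omega_w}\,S_wvW_w,\qquad\hat x=\sum_w\sqrt{\omega_w}\,O_wxW_w,$$
where each $S_w$ is a contraction and each $O_w$ is orthogonal. The words with a letter $s$ outside the waits have total probability at most $C\alpha h$.

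Consider any other word. Each transit acts as $\mathcal T_i\otimes I$. The first layer maps $o_*\otimes y$ to $o_0\otimes y$, and the last maps it back. The $i$th wait maps $o_i\otimes y$ to $o_i\otimes R_i^jy$, where $j$ counts its letters $n$. Lemma 1 therefore gives
$$\|S_w(o_*\otimes x)-o_*\otimes O_wx\|^2\le CJ^2/h,$$
and the same holds after each stage. For a contraction $S$, the loss $\|y\|^2-\|Sy\|^2$ is a nonnegative quadratic form bounded by $\|y\|^2$. It is thus at most twice the loss at $y_0$ plus $2\|y-y_0\|^2$. So the total loss along such a word is at most $CJ^2/h$. Now apply (6).

(b), (c) Let $\rho_t=x_tx_t^\top$. Its conditional mean $\Sigma_t$ after one layer is $\mathcal E_i\rho_t$ in the $i$th wait and $\rho_t$ otherwise. These maps preserve the trace and contract $\|\cdot\|$. Wishart moments give, conditionally,
$$\mathbb E\|\rho_{t+1}-\Sigma_t\|^2\le2(\operatorname{tr}\rho_t)^2/F,\qquad\operatorname{Var}\operatorname{tr}\rho_{t+1}\le2\|\rho_t\|^2/F .$$
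All moments of $\operatorname{tr}\rho_t$ are bounded by Lemma 2(a). Orthogonality of martingale differences gives $\mathbb E\|\rho_t\|^2\le\pi+C\kappa$, and with Lemma 5 it gives (b). Summing the variances gives the first part of (c). The martingale $\operatorname{tr}\rho_t$ has increments of $L^p$ norm at most $C_pF^{-1/2}$, so Burkholder's inequality gives the second part. □

**Lemma 7 (Saturation approximates the masks).** *For $\|v\|=1$, any initial state and any carrier,*
$$\|\mathcal Mv-\mathcal M^0v\|_{L^2}\le C\delta,\qquad\|\mathcal Mv-\mathcal M^0v\|_{L^p}\le C_p(\delta+hF^{-1/2}).$$

*Proof.* By Lemma 2(a), up to $F$ real or ideal layers multiply $L^p$ norms by at most $C_p$. It therefore suffices to add the errors made in single layers. Replacing $\tilde B$ by $B$ contributes $C_pNF^{-3}$ in total.

*Undriven nodes.* Here $q_i=\sigma_{\rm s}^2\|H_i\|^2/F\le2\alpha$. Since $1-\phi'(z)\le z^2$, Hölder and Minkowski bound the conditional $L^p$ error on these rows by
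$$C_p\|v^t\|\max_iq_i. \tag{7}$$
After a free layer, $\|H_i'\|^2\le\|Z_i\|^2\sim q_i\chi_F^2$. So after $j$ free layers the undriven nodes satisfy
$$\|\max_iq_i\|_{L^{2p}}\le F^2(4\alpha)^{j+1}. \tag{8}$$
This is at most $F^{-2}$ once $j$ exceeds a constant. Hence $O(h)$ layers contribute $C_p\alpha$ each, and the others contribute $C_pF^{-2}$ each. The total is at most $C_p\delta$.

*Driven nodes.* Here $q_i\ge cF^8$, so $\mathbb E\phi'(Z_{ia})\le CF^{-4}$. The squared error in row $i$ is $(\Sigma_{ii}/F)\sum_aY_a$. The variables $Y_a=\phi'(Z_{ia})^2\xi_a^2$ are i.i.d., with $\xi_a$ standard Gaussian. Cauchy–Schwarz gives $\mathbb EY_a^j\le C_jF^{-2}$, and therefore $\mathbb E(\sum_aY_a)^j\le C_j/F$ for every integer $j\ge1$. The relative error is thus at most $C/F\le C\alpha$ in $L^2$, and at most $C_pF^{-1/2}$ in $L^p$. Only $O(h)$ layers have driven nodes. □

### C.4 Proof of Proposition 1

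Write $v=o_*\otimes x+e$, where $e$ vanishes on $*$, and put $\varepsilon=\|e\|/\|x\|$. Fix $0<c_0<\min(\vartheta,1-\vartheta)/4$, so that $\delta+hF^{-1/2}\le F^{-2c_0}$. Call $v$ *good* if $\varepsilon\le F^{-c_0}$.

*Step 1: a tour from a good tangent.* Take $\|x\|=1$ and $\pi=\pi(x)$, and let primes denote values after the tour. The image of $\mathcal M^0$ is supported on $*$, and $\|\mathcal M^0e\|_{L^p}\le C_p\varepsilon$. So Lemmas 6 and 7 give
$$\begin{gathered}\|e'\|_{L^2}\le C\delta,\qquad\mathbb E\|x'\|^2\ge1-C(\delta+\varepsilon),\qquad\mathbb E\|x'-\hat x\|^2\le C(\delta+\varepsilon),\\ \mathbb E(\|x'\|-1)^2\le C(\delta+\varepsilon+\kappa\pi+\kappa^2).\end{gathered}$$
They also give $\|e'\|_{L^p}\le C_pF^{-2c_0}$ and $\big\|\|x'\|-1\big\|_{L^p}\le C_p(F^{-c_0}+\sqrt\kappa)$.

Say that the tour *succeeds*, and call this event $\mathcal S$, if $\frac12\le\|x'\|\le2$ and $v'$ is good. Markov's inequality with large $p$ gives $\mathbb P(\mathcal S^c)\le F^{-35}$. We claim that
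$$\begin{aligned}\mathbb E[\varepsilon';\mathcal S]&\le C\delta,\\ \mathbb E[\pi';\mathcal S]&\le(1-c)\pi+C(\kappa+\delta+\varepsilon),\\ \mathbb E[\log\|x'\|;\mathcal S]&\ge-C(\delta+\varepsilon+\kappa\pi+\kappa^2).\end{aligned}\tag{9}$$
The first line is immediate. For the second, put $\Delta=\|x'-\hat x\|+|\|x'\|-1|$. The triangle inequality in the Schatten 4-norm gives $\pi'^{1/4}\le\|\hat x\hat x^\top\|^{1/2}+\Delta$. As $\pi'\le1$, it follows that $\sqrt{\pi'}\le\|\hat x\hat x^\top\|+2\Delta$. Square this and use Young's inequality and Lemma 6(b). For the third line, use $\log y\ge\frac12(y^2-1)-C(y-1)^2$ on $[\frac12,2]$, together with $\mathbb E[\|x'\|^2;\mathcal S^c]\le CF^{-17}$.

*Step 2: the choice of $\tilde B$.* Let $L_d$ be the adjacency matrix of a path through all the sites that starts at $*$. Consider the square linear map
$$\mathcal O(\zeta):y\mapsto\Big(\big((B+\zeta L_d\otimes I)^jy\big)_*\Big)_{0\le j<d}.$$
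Its determinant is a polynomial in $\zeta$ of degree $md(d-1)/2\le F^3$. The leading coefficient is $\pm1$, because the rows $o_*^\top L_d^j$ form a unitriangular matrix.

By Chebyshev's theorem, a monic polynomial of degree $j$ reaches modulus $(|I|/4)^j$ on any interval $I$. So some $\zeta\in[0,F^{-3}]$ has $|\det\mathcal O(\zeta)|\ge(4F^3)^{-F^3}$. Since $\|\mathcal O(\zeta)\|_{\rm op}\le F$, its smallest singular value is at least $e^{-CF^3\log F}$. Let $\tilde B$ be $B+\zeta L_d\otimes I$ divided by its operator norm. Then
$$\max_{j<d}\|(\tilde B^jv)_*\|\ge e^{-F^4}\|v\|\qquad\text{for every }v. \tag{10}$$

*Step 3: making any tangent good.* A *reset* consists of $F^5$ free layers followed by $d$ further layers. These are free except for the last, which has drive $F^{21}$ off $*$. Normalize the tangent $v$ at the start of the $d$ layers to norm 1.

First run these $d$ layers linearly. For any fixed matrix $G$, the variable $\|Gu\|^2$ has mean $\alpha\|Gv\|^2+\beta\|G\tilde Bv\|^2$. As a nonnegative combination of $\chi_F^2$ variables, it is at least half its mean with probability $1-e^{-cF}$. Take $j$ from (10), and use the $\beta$ term $j$ times and the $\alpha$ term $d-j$ times. With probability at least $1-de^{-cF}$, the final $*$-block has norm at least $(\alpha/2)^{d/2}e^{-F^4}\ge e^{-2F^4}$.

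By (7) and (8), the real $*$-block differs from this one by at most $Cde^{-F^5}$ in $L^2$. In the last layer, outside an event of probability $CF^{-13}$, we have $\|u\|\le F^7$ and $|Z_{ia}|\ge F^5$ for all entries off $*$. Then $\|e\|\le4F^7e^{-2F^5}$. So the reset ends at a good tangent with probability at least $1-F^{-12}$.

*Step 4: the schedule.* Run one reset and then $n_*=F^{23}$ tours. The probability of any failure is at most $2F^{-12}$. By Lemma 2(b), the reset costs at most $CF^{21}$ in expected log-norm. By the same lemma and Cauchy–Schwarz, the tour layers from the first failure onward cost at most $CF^4F^{-6}$ each in expectation.

Sum (9) over the tours that start before any failure. The first two lines give
$$\sum\mathbb E\varepsilon\le1+Cn_*\delta,\qquad\sum\mathbb E\pi\le C\big(1+n_*(\kappa+\delta)\big).$$
By the third line, the successful tours cost at most $C(1+n_*(\delta+\kappa^2))$. The cost per layer is therefore at most
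$$C\Big(\frac\delta T+\frac T{F^2}+\frac1{F^2}\Big)\le\frac{C\sqrt{\log F}}{rF},$$
where we used $\sqrt\alpha\le r^{-2}$. □

### C.5 Proof of Proposition 2

Here $F$ and the register are fixed, and $N$ denotes the length of its whole schedule. All estimates are uniform in $g\in[\frac12,2]$ and in the initial state. We choose parameters in this order: $\eta_1$, then $w$, then $\eta_2$ and $\sigma_{\rm b}$, then $D$, $L$, $M$ and $R$.

*Step 1: random bits on a common carrier.* Define row vectors by
$$s_0^{\ell+1}=\tanh(\sigma_{\rm s}s_0^\ell W_s^\ell+\sigma_{\rm b}b^{\ell\top}),\qquad s_{k+1}^{\ell+1}=\operatorname{sgn}(s_k^\ell W_n^\ell)\quad(0\le k<D+w).$$
We use $s_k^\ell$ only for $\ell>k$. One random sign map sends two given sign vectors to equal or opposite vectors with probability at least $2^{-F}$, and later maps preserve that relation. So $s_{D+1}^\ell=\pm s_D^\ell$ with probability at least $1-(1-2^{-F})^{D-1}$.

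Let $\xi^\ell$ be the product of the first coordinates of $s_D^\ell$ and $s_{D+1}^\ell$. The source $(s_0^\ell)_{\ell\ge1}$ is independent of the $W_n$. Its law is unchanged when each $s_0^\ell$ is multiplied by a fixed sign $\epsilon_\ell$. This operation multiplies $\xi^\ell$ by $\epsilon_{\ell-D}\epsilon_{\ell-D-1}$, so the $\xi^\ell$ are i.i.d. fair signs.

Suppose that $s_{D+1}=\pm s_D$ at the times $\ell-w+1,\dots,\ell$. Then $s_{D+j}^\ell=x_js_D^\ell$ for $1\le j\le w$, where $x_j=\xi^\ell\cdots\xi^{\ell-j+1}$. The vector $x$ determines the last $w$ bits.

*Step 2: gates and a clock.* For $y\in\{\pm1\}^w$ put
$$G_y^{\ell+1}=\operatorname{sgn}\Big(\Big(\sum_{j=1}^wy_js_{D+j}^\ell-(w-1)s_D^\ell\Big)W_n^\ell\Big).$$
The inner vector has odd entries, so the sign is almost surely defined. In the situation of Step 1, $G_y^{\ell+1}$ equals $s_{D+1}^{\ell+1}$ if $y=x$, and $-s_{D+1}^{\ell+1}$ otherwise. Thus, for any table $K:\{\pm1\}^w\to\mathbb R^{n_0}$,
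$$\tfrac12\sum_yK(y)\big(G_y^{\ell+1}+s_{D+1}^{\ell+1}\big)=K(x)\,s_{D+1}^{\ell+1}. \tag{11}$$

Rokhlin's lemma (Halmos, 1956) gives an event for the fair-coin shift whose first $N$ translates are disjoint and have total probability greater than $1-\eta_1$. By approximating it and deleting overlaps, we may assume that it depends on finitely many past bits. Say that a *block starts* at $\ell$ when it occurs for the bits before $\ell$. This is an $\mathcal F_\ell$-measurable event.

Take $w$ so large that $x$ determines whether a block started $t$ layers ago, for every $0\le t<N$. Set $K(x)=K^t$ if one did, and $K(x)=0$ if none did.

*Step 3: a symmetric operator.* Form a directed acyclic network with one unit for each $s_k$, each $G_y$ and each register node. The edges into the sign units carry $M$ times the coefficients above. The edges into the register carry the coefficients on the left of (11). Assign integer levels that strictly decrease along edges, with the register at level 0.

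Replace each unit $k$ by a class of $n_k=2R^{\operatorname{level}(k)}$ nodes, where $R$ is an integer. For an edge $l\to k$ of weight $a$, set $A_{ij}=A_{ji}=a/n_l$ for all $i$ in class $k$ and $j$ in class $l$. On states that are constant on classes, this block acts with forward weight $a$ and backward weight $an_k/n_l=O(1/R)$. Its operator norm is $|a|\sqrt{n_k/n_l}=O(R^{-1/2})$.

On the register, whose classes are pairs, add $\tilde B\otimes\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. This term and the previous blocks act on orthogonal subspaces, so $\|A\|_{\rm op}=1$ for large $R$.

From $H^0=\mathbf 1$ the state stays constant on classes, and so it never sees $\tilde B$. A tangent that is supported on the register and antisymmetric within pairs stays so. It follows (2) with $\tilde B$.

Put $\ell_0=D+w+2$ and fix a horizon $L$. Let $M\to\infty$, with $R\to\infty$ fast enough that the backward weights vanish. By induction along the network, the real units at times in $[\ell_0,L]$ converge in probability to the ideal ones. Indeed, the input of each sign unit is $M\sigma_{\rm n}$ times an approximation to a nondegenerate Gaussian vector, plus terms bounded in probability.

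Call layer $\ell$ *faithful* if the real input to the register is within $\eta_2$ of the scheduled drive times $s_{D+1}^\ell$. This event is $\mathcal F_\ell$-measurable. For large $D$, any $L$, and then large $M$ and $R$, each layer in $[\ell_0,L]$ is faithful with probability at least $1-\eta_2$.

*Step 4: accounting.* When a block starts, couple the real register to the driven one with the same state, tangent and weights, and with carrier $s_{D+1}$. The linear maps $v\mapsto u$ are almost surely invertible, as one sees in the eigenbasis of $\tilde B$. Suppose the block is faithful, and the weights, the vectors $b$ and these inverses are bounded by a fixed constant. Then the two log-gains differ by $o(1)$ as $\eta_2,\sigma_{\rm b}\to0$, by uniform continuity. Off this event, apply Lemma 2(b) to the register and use Cauchy–Schwarz. The complete blocks in $[\ell_0,L]$ therefore have total expected log-gain at least $-L(\lambda+o(1))$.

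A layer in $[\ell_0,L]$ lies in no block with probability at most $\eta_1$. If it is faithful, the constant in Lemma 2(b) does not depend on $w$. So these layers cost at most $L(C\sqrt{\eta_1}+C_w\sqrt{\eta_2})$. The first $\ell_0+N$ and the last $N$ layers cost at most $C_w(\ell_0+N)$.

With the parameters chosen in the stated order, the expected log-gain over $L$ layers is at least $-L(\lambda+\eta)$. This holds from every class-constant state and every nonzero antisymmetric register tangent. Lemma 2(c) finishes the proof. □

## D Theorem 3: the three-vertex path

Write $\sigma=\sigma_{\rm b}$. Constants may depend on $F$, $g$ and $s$. The two leaves always share one state $H_l$, and $H_c$ is the state of the centre.

Restrict the tangent to the span of the eigenvectors $(\pm\frac12,\frac1{\sqrt2},\pm\frac12)$, with coordinates $v_\pm\in\mathbb R^{1\times F}$. Then $u_\pm=v_\pm M_\pm$, where the matrices $M_\pm=(W_s\pm W_n)/\sqrt2$ are independent. With $D_c=\phi'(Z_c)$ and $D_l=\phi'(Z_l)$, entrywise,
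$$v_\pm'=\frac{D_c+D_l}2\,(u_\pm+\tau u_\mp),\qquad\tau=\frac{D_c-D_l}{D_c+D_l}. \tag{12}$$
Put $R=\min_\pm\|v_\pm\|/\max_\pm\|v_\pm\|$ and $\zeta=\|Z\|^2$. We have $\|H'\|^2\le\zeta$ and $\mathbb E\zeta\le g\|H\|^2+3F\sigma^2$. Since $g<1$,
$$\mathbb E\zeta_t\le g^t\|H^0\|^2+C\sigma^2. \tag{13}$$

*Step 1: a split tangent gains.* Let $X_\pm$ be independent $\chi_F^2/F$ variables. The function $p\mapsto\mathbb E\log(pX_++(1-p)X_-)$ is strictly concave and takes equal values at 0 and 1. It therefore exceeds that value by at least $c\min(p,1-p)$. Since $\log\phi'(z)\ge-z^2$,
$$\mathbb E\log(\|v'\|/\|v\|)\ge\chi_{\rm lin}-\tfrac12\log g+cR^2-\mathbb E\zeta. \tag{14}$$

*Step 2: a small split grows.* Let $R_u$ be the ratio $R$ computed for $u$. Then $R_u=\min(y,1/y)$ with $y=R\sqrt{X_-/X_+}$, and $R_u^s\ge y^s-y^2$. We have $\mathbb E[X_-/X_+]\le3$, and strict Jensen gives $\lambda:=\mathbb E(X_-/X_+)^{s/2}>1$. Also $\|v'-u\|\le\zeta\|u\|$, so $|R'-R_u|\le C\zeta$. Hence
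$$\mathbb ER'^s\ge\lambda R^s-3R^2-C\,\mathbb E\zeta^s .$$
Divide the inequality at time $t$ by $\lambda^{t+1}$ and sum, using $R\le1$ and (13):
$$R_0^s\le3\sum_{t\ge0}\lambda^{-t}\mathbb ER_t^2+C(\sigma^2+\|H^0\|^2)^s .$$
Call a state *seeded* if $R\ge C_1(\sigma^2+\|H\|^2)$, where $C_1$ is a large constant. From a seeded state,
$$\sum_{t\ge0}\lambda^{-t}\mathbb ER_t^2\ge c\,\sigma^{2s}. \tag{15}$$

*Step 3: seeded states are frequent.* Start from any state with entries in $[-1,1]$. By (13) and $q_i\ge\sigma^2$, at every time after some $\ell_0(\sigma)$ we have $c\sigma\le\|H\|\le C\sigma$ with probability at least $\frac12$. We show that two more layers then produce a seeded state with probability at least $c$.

*First layer.* Suppose that $1=\|v_+\|\ge\|v_-\|$; the other case is the same. Let $w_c,w_l$ be the first-channel pre-activations without the bias. Their difference is Gaussian with variance
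$$\frac g{2F}\Big(\|H_c-H_l\|^2+\|\sqrt2H_l-H_c/\sqrt2\|^2\Big)\ge c\sigma^2 .$$
This is where the irregularity of the graph is used. With probability at least $\frac12$, the weights are bounded by $C$, $|w_c-w_l|\ge c\sigma$ and $|u_{+,1}|\ge c$. Fix such weights. For $\|b\|\le1$,
$$\tau_1=\tfrac12(w_l-w_c)(w_l+w_c+2\sigma b_1)+O(\sigma^4).$$
Up to $O(\sigma^4)$, the quantity $u_{-,1}+\tau_1u_{+,1}$ is therefore affine in $b_1$, with slope at least $c\sigma^2$ in modulus. By (12), with probability at least $c$ the new state has $R\ge c_1\sigma^2$ and $\|H\|\le C\sigma$.

*Second layer.* Again let $v_+$ be the larger block. Fix a small $\varsigma_0>0$ and put $\varsigma=\max(R,\varsigma_0)$. Consider the event
$$\|M_\pm\|_{\rm op}\le2,\qquad\|b\|\le1,\qquad\frac{\|u_-\|}{\|v_-\|}\in[\tfrac12,1],\qquad\frac{\|u_+\|}{\|v_+\|}\in[\tfrac\varsigma2,\varsigma].$$
By rotation invariance, its probability is at least $c(\varsigma_0)>0$. On this event $R_u\ge\min(c_1\sigma^2/(2\varsigma_0),\frac12)$, while $\|H'\|^2\le\zeta\le C\sigma^2$ with $C$ independent of $\varsigma_0$. Since $R'\ge R_u-C\zeta$, the next state is seeded once $\varsigma_0$ is small and then $\sigma$ is small.

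*Step 4: conclusion.* By Step 3 and (15), $\sum_t\lambda^{-t}\mathbb ER_{\ell+t}^2\ge c\sigma^{2s}$ for all $\ell\ge\ell_0+2$. Summing over $\ell$ gives
$$\sum_{\ell<L}\mathbb ER_\ell^2\ge c\sigma^{2s}(L-\ell_0-2)-C.$$
Insert this and (13) into (14). For large $L$, uniformly in the starting state, the expected log-gain per layer is at least
$$\chi_{\rm lin}-\tfrac12\log g+c\sigma^{2s}-C\sigma^2.$$
Since $s<1$, the last term is negligible for small $\sigma$. Lemma 2(c) gives the theorem. □
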